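# Locally Private Personalized Pricing without Collecting Customer Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy (LDP), a platform that learns personalized prices asks each customer for a noisy report of her features and her purchase. This paper shows that, in a large family of problems, the features can be left out. We call a policy *blind* if all it receives from a customer is one randomized-response bit of the revenue. We give a reduction that turns every $\varepsilon$-LDP policy into a blind policy with the same $\varepsilon$. As a result, blind and LDP policies have the same minimax regret rate in every contextual bandit problem whose feature density is bounded and whose model leaves each customer's level and scale of revenue unrestricted. This covers competing with an arbitrary class of pricing rules, with stochastic or adversarial revenues.

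For the nonparametric model of Chen, Miao and Wang (2021), extended to any smoothness $\beta>0$ and to adversarial $d$-dimensional features, we give an explicit blind algorithm with regret $\widetilde O(T(\varepsilon^2T)^{-\beta/(2\beta+d)})$. We also prove a matching lower bound for all LDP policies. It follows that near-optimal regret is attainable when noise is added directly to the features, a question left open in that paper.

## 1. Introduction

A seller who personalizes prices must learn how demand depends on customer features. If customers do not trust the seller, the standard protection is local differential privacy. The price is computed on the customer's device, and the seller receives only a randomized report of the transaction.

Chen, Miao and Wang (2021), henceforth CMW, determined the cost of this protection for nonparametric demand. With $T$ customers and $d$ features, the optimal regret rises from about $T^{(d+2)/(d+4)}$ to about $\varepsilon^{-2/(d+2)}T^{(d+1)/(d+2)}$. In their algorithm each customer sends a noisy histogram with one entry for every cell of the feature space. They close by asking whether near-optimal regret is possible if noise is simply added to the features, and they suggest errors-in-variables regression as a tool.

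Behind that question is a more basic one: how much is a privatized feature worth to the seller? We show that in their model, and far beyond it, privatized features do not improve the regret rate. A seller who never asks who the customer is can personalize as well as any locally private seller. Our contributions are as follows.

**A reduction from locally private policies to blind policies.** A blind platform posts a pricing rule and receives one noisy bit of the revenue. It does not receive the features or the price charged. We show that it can nevertheless run any LDP policy. It invents a customer, generates two reports on her behalf, and lets the real customer's bit decide which one to file. With a suitable rule, the filed report has exactly the law of a genuine report from a related market that ranks all pricing rules in the same way (Lemma 1).

This gives an equivalence of minimax regrets for arbitrary action spaces and benchmark classes (Theorem 1). For $\varepsilon\le1$ and a feature density bounded by $C_X$, the loss is a factor $O(C_X)$ in the adversarial setting. The same holds in the stochastic setting for polynomial rates. Without any density bound, the equivalence holds for policies in which each customer reports on either her features or her revenue, but never both (Theorem 2).

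**A near-optimal blind algorithm for nonparametric demand.** When the optimal price is $\beta$-smooth in the features, an explicit blind algorithm has regret
$$
O\Big(T\big(\ln(e+\varepsilon^2T)/(\varepsilon^2T)\big)^{\beta/(2\beta+d)}\Big)
$$
(Theorem 3). The features may be adversarial, and demand itself need not be continuous in them. For $\beta=1$ this is the rate of CMW, with a smaller logarithmic factor and one bit in place of a histogram. Since the features are never used, the guarantee survives any noise added to them (Corollary 1).

**Lower bounds.** No LDP policy improves on this rate by more than the logarithmic factor, for any $\beta>0$ (Theorem 4). The modeling hypothesis of Theorem 1 also cannot be dropped. If price sensitivity is known, an LDP policy can have logarithmic regret while every blind policy has regret of order $\sqrt T$ (Proposition 2).

### 1.1 Related Literature

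**Literature in private pricing and bandits.** The nonparametric pricing model is due to Chen and Gallego (2021), and Akhavan et al. (2024) study non-private versions with adversarial contexts. Locally private regret bounds are known for linear and generalized linear bandits (Zheng et al. 2020, Han et al. 2021, Li et al. 2024), parametric pricing (Zhao et al. 2024), and Lipschitz multi-armed bandits (Ma et al. 2025). The contextual algorithms in these papers collect privatized features. Chen and Rakhlin (2025) bound general LDP regret by a complexity measure that optimizes over private channels. Theorem 1 identifies a broad setting in which one fixed binary channel suffices.

The closest result to ours is that of Hanna et al. (2022). They show, without privacy, that linear contextual bandits with a known context distribution can be learned from one bit of reward and no context. Their argument relies on the linear parametrization. Ours applies to every LDP policy and does not require the distribution to be known.

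**Literature behind the techniques.** Simulating a local randomizer by proposing its output and then testing the proposal is an idea of Kasiviswanathan et al. (2011). Bassily and Smith (2015) used it to shorten reports to one bit, which still depends on the whole record. Bshouty and Feldman (2002) observed that, for a known distribution, statistical queries reduce to correlations with the label. Feldman (2008) related such queries to learning from performance alone. These results concern sample complexity, where a query costs no revenue. Our reduction must also control what each query costs, and for this it centers revenue at an anchor rule, in the spirit of Greenewald et al. (2017).

Our explicit algorithm combines simultaneous perturbation (Spall 1992) with the Bandit Newton Step of Suggala et al. (2024). We use their estimators. We need a separate analysis because our prices must be feasible and all cells share one feedback bit.

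### 1.2 Paper Organization

Sections 2 and 3 define the model and the classes of policies. Section 4 gives the reduction, and Section 5 the explicit algorithm. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. The Model and Assumptions

In period $t=1,\dots,T$, a customer with features $x_t\in\mathcal X$ is offered a price $p_t\in\mathcal P$. She generates revenue $r_t\in[0,1]$ with conditional mean $f_t(p_t,x_t)$. For a single product, $\mathcal P=[\underline p,\overline p]\subseteq[0,1]$ and $r_t=p_ty_t$, where the demand $y_t\in[0,1]$ has mean $\lambda(p_t,x_t)$. In Section 4, $\mathcal X$ and $\mathcal P$ may be any standard Borel spaces, so a "price" may also be a price vector, an assortment or a treatment.

A *rule* $\pi$ is a Markov kernel from $\mathcal X$ to $\mathcal P$. We write $f(\pi,x)=\int f(p,x)\,\pi(dp\mid x)$. The regret of a policy against a fixed rule $\pi^\dagger$ is
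$$
\mathfrak R_T(\pi^\dagger)=\mathbb E\sum_{t=1}^T\big[f_t(\pi^\dagger,x_t)-f_t(p_t,x_t)\big].\tag{1}
$$

We consider two settings.

- In the *stochastic setting*, customers are i.i.d., with $x_t\sim P_X$ and $f_t=f$.
- In the *adversarial setting*, a possibly randomized adversary chooses the feature distribution and the revenue law at the start of each period. It sees everything that happened in earlier periods.

Theorem 1 uses the following assumption and definition.

**(A1)** The platform can sample from a distribution $\mu$ and knows a constant $C_X\ge1$ such that, in every period, the law of $x_t$ has a density $\chi\le C_X$ with respect to $\mu$.

The density $\chi$ is unknown and may vanish. With $\mu$ uniform on $[0,1]^d$, this is the density condition of CMW.

**Definition 1 (level-free class).** A nonempty class $\mathcal F$ of functions $\mathcal P\times\mathcal X\to[0,1]$ is *level-free* if it contains
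$$(p,x)\mapsto w(x)f(p,x)+b(x)$$
whenever $f\in\mathcal F$, the functions $w,b:\mathcal X\to[0,1]$ are measurable, and $wf+b\le1$.

Such a transformation preserves every customer's optimal price. For any set $\Pi$ of benchmark rules, the following classes are level-free:

- all revenue functions, which is the usual agnostic formulation of contextual bandits;
- all revenue functions for which some rule in $\Pi$ is optimal at every $x$;
- either of these, restricted by concavity or unimodality in price, or by upper bounds on the magnitudes of price derivatives.

Theorems 3 and 4 concern a single product with $\mathcal X=[0,1]^d$ and $f_t=f$. There, regret is measured against $p^*(x)=\arg\max_pf(p,x)$, and we assume the following.

**(A2)** For every $x$, the function $f(\cdot,x)$ is twice continuously differentiable, $0<\alpha\le-\partial_p^2f\le L$, and $\partial_pf(p^*(x),x)=0$.

**(A3)** For every $x_0$ there is a polynomial $P_{x_0}$ of degree less than $\beta$ such that $|p^*(x)-P_{x_0}(x)|\le C_p\|x-x_0\|_2^\beta$ for all $x$.

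Assumption (A3) of CMW, which they apply both to hypercubes and to single points, implies these two conditions with $\beta=1$.

## 3. Locally Private and Blind Policies

### 3.1 Local Differential Privacy

Write $s_t=(x_t,p_t,r_t)$ for the record of customer $t$. When $p_t>0$, it carries the same information as $(x_t,p_t,y_t)$.

**Definition 2 (LDP policy).** In period $t$, the platform uses its history and fresh coins to choose a rule $\pi_t$ and a *recorder* $Q_t$, which is a Markov kernel from records to a standard Borel space. The price is $p_t\sim\pi_t(\cdot\mid x_t)$, and the platform observes only $z_t\sim Q_t(\cdot\mid s_t)$. The policy is $\varepsilon$-LDP if $Q_t(Z\mid s)\le e^\varepsilon Q_t(Z\mid s')$ for all $t$, $s$, $s'$ and measurable $Z$.

This is Definition 3 of CMW, with the platform's coins made explicit.

### 3.2 Blind Policies and Input Perturbation

Throughout, let
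$$\tau=\frac{e^\varepsilon-1}{e^\varepsilon+1},$$
so that $\varepsilon/3\le\tau\le\varepsilon/2$ for $\varepsilon\le1$. Any $\pm1$-valued report whose conditional mean lies in $[-\tau,\tau]$ is $\varepsilon$-LDP, because $(1+\tau)/(1-\tau)=e^\varepsilon$.

**Definition 3 (blind policy).** A policy is *$\varepsilon$-blind* if every report is the bit $\xi_t\in\{-1,1\}$ with $\mathbb E[\xi_t\mid s_t]=\tau(2r_t-1)$.

Every $\varepsilon$-blind policy is therefore $\varepsilon$-LDP. The law of its feedback depends only on the expected revenue of the posted rule. In particular, it gains nothing by hiding features in the last digits of the price.

By *input perturbation* we mean that the platform stores $x_t$ and $r_t$ after adding independent noise to each. Such a platform can run any blind policy.

**Proposition 1.** From $v=r+\mathrm{Lap}(1/\varepsilon)$, where $r\in[0,1]$, one can generate the bit of Definition 3 with parameter $\varepsilon'=\ln(1+\varepsilon)$.

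*Proof of Proposition 1.* Let $\tilde v=v$ if $v\in[0,1]$. Let $\tilde v=1+1/\varepsilon$ if $v>1$, and $\tilde v=-1/\varepsilon$ if $v<0$. The tails of the Laplace law are memoryless, so $\mathbb E\tilde v=\mathbb Ev=r$. Draw a bit with conditional mean $\frac{\varepsilon}{2+\varepsilon}(2\tilde v-1)\in[-1,1]$. Its mean given $r$ is $\frac{\varepsilon}{2+\varepsilon}(2r-1)$, and $\frac{\varepsilon}{2+\varepsilon}=\frac{e^{\varepsilon'}-1}{e^{\varepsilon'}+1}$. $\square$

## 4. The Blind-Simulation Algorithm

Suppose an $\varepsilon$-LDP policy asks to use a rule $\pi$ and a recorder $Q$. Algorithm 1 serves one real customer blindly and hands a report back to that policy. It also uses an *anchor* rule $\pi_0$, which we choose later.

> **Algorithm 1: one period of Blind-Simulation**
>
> **Input:** rule $\pi$, recorder $Q$, anchor $\pi_0$.
>
> 1. Invent a record $s^\circ=(x^\circ,p^\circ,r^\circ)$ with $x^\circ\sim\mu$, $p^\circ\sim\pi(\cdot\mid x^\circ)$ and an independent $r^\circ\sim\mathrm{Bernoulli}(1/2)$. Put $Q^\circ=Q(\cdot\mid s^\circ)$.
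> 2. Independently draw two reports $z,z'\sim Q^\circ$ and a uniform sign $\sigma$.
> 3. With $q(\cdot\mid s)=dQ(\cdot\mid s)/dQ^\circ$, define
> $$\gamma_z(x,p)=\frac{q(z\mid x,p,1)-q(z\mid x,p,0)}{(e^\varepsilon-1)\,C_X}.$$
> 4. Post the following rule. Given $x$, draw $p\sim\pi(\cdot\mid x)$ and offer it with probability $(1+\sigma\gamma_z(x,p))/2$. Otherwise offer a fresh draw from $\pi_0(\cdot\mid x)$.
> 5. Receive the bit $\xi$. File $z$ if $\xi=\sigma$, and file $z'$ otherwise.

The function $\gamma_z$ measures how much more likely the invented report $z$ becomes when a customer at $(x,p)$ brings high revenue. Step 4 tilts the offers according to this function, in a random direction $\sigma$. Agreement between the revenue bit and $\sigma$ is then evidence in favor of $z$. Since $\sigma$ has mean zero, the tilt has no effect on expected revenue.

We check that Step 4 is well defined. The densities can be chosen jointly measurable because the report space is standard Borel. For any $s,s'$, the LDP constraint gives, $Q^\circ$-almost everywhere, both $q(z\mid s)\le e^\varepsilon$ and $q(z\mid s')\ge e^{-\varepsilon}q(z\mid s)$. Hence
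$$
|q(z\mid s)-q(z\mid s')|\le e^\varepsilon-1,\tag{2}
$$
and so $|\gamma_z|\le1$. We truncate on the exceptional null sets. By Fubini's theorem, this changes none of the integrals below.

To state the main theorem, let $\bar k=\lfloor\log_2T\rfloor$ and $T_k=\lfloor2^{k-\bar k}T\rfloor$. Define epoch lengths $n_k=T_k-T_{k-1}=\lceil T_k/2\rceil$ for $0\le k\le\bar k$. They satisfy
$$
n_0=1,\qquad \sum_kn_k=T,\qquad n_{k+1}\le3n_k,\qquad n_k\le2^{k-\bar k}T.
$$

**Theorem 1.** Let $\varepsilon>0$, let $\mathcal F$ be level-free, and let $\Pi$ be any nonempty set of rules. Consider the worst case of (1) over $\pi^\dagger\in\Pi$ and over all environments that satisfy (A1) and have revenue functions in $\mathcal F$. Let $\mathfrak M^{\rm LDP}_T$ and $\mathfrak M^{\rm blind}_T$ be its infima over $\varepsilon$-LDP and $\varepsilon$-blind policies. Put $K=2(e^\varepsilon+1)C_X$.

(a) In the adversarial setting,
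$$\mathfrak M^{\rm LDP}_T\le\mathfrak M^{\rm blind}_T\le K\,\mathfrak M^{\rm LDP}_T.$$

(b) In the stochastic setting,
$$\mathfrak M^{\rm LDP}_T\le\mathfrak M^{\rm blind}_T\le\frac12+2K\sum_{k=0}^{\bar k}\mathfrak M^{\rm LDP}_{n_k}.$$

**Remark 1.** If $\mathfrak M_n^{\rm LDP}\le Cn^a$ for all $n\le T$ and some $a>0$, the sum in (b) is at most $CT^a/(1-2^{-a})$. In every case it is at most $(1+\log_2T)\max_{n\le T}\mathfrak M_n^{\rm LDP}$. The proof runs the LDP policy only on the known distribution $\mu$, so the upper bounds hold even against LDP policies that are told the feature distribution.

### 4.1 Distribution of the Filed Report

Consider a period with feature distribution $P_X$ and revenue function $f$, and write $V(\pi)=\int f(\pi,x)\,dP_X$. The *shadow market* with anchor $\pi_0$ has features drawn from $\mu$ and Bernoulli revenues with mean
$$
f^{\pi_0}(p,x)=\frac12+\frac{\chi(x)}{K}\big(f(p,x)-f(\pi_0,x)\big).\tag{3}
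$$
Since $\chi/K\le1/2$, this function takes values in $[0,1]$, and it belongs to every level-free class that contains $f$. The expected revenue of a rule $\pi$ in the shadow market is
$$
\frac12+\frac{V(\pi)-V(\pi_0)}K.\tag{4}
$$
Thus the difference in value between any two rules is exactly $1/K$ times the real difference.

**Lemma 1.** Conditionally on the past and on the inputs of Algorithm 1:

(i) the price offered to a customer with features $x$ has law $\frac12\pi(\cdot\mid x)+\frac12\pi_0(\cdot\mid x)$;

(ii) the filed report has exactly the law of the report that $(\pi,Q)$ produces in the shadow market.

*Proof of Lemma 1.* Part (i) follows by averaging over $\sigma$.

For part (ii), condition on $s^\circ$ and define
$$
G(z)=\mathbb E_{x\sim P_X,\,p\sim\pi}\big[\gamma_z(x,p)\,(f(p,x)-f(\pi_0,x))\big].
$$
The posted rule has expected revenue $\frac12\big(V(\pi)+V(\pi_0)+\sigma G(z)\big)$. By Definition 3, $\mathbb E[\sigma\xi\mid z,z']=\tau G(z)$. Therefore
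$$
\Pr[\xi=\sigma\mid z,z']=\frac{1+\tau G(z)}2.
$$

Fix a measurable set $Z$, and abbreviate $Q_i=Q(Z\mid x,p,i)$ for $i=0,1$. By Fubini's theorem,
$$
\int_ZG\,dQ^\circ=\frac{\mathbb E_{x\sim P_X,\,p\sim\pi}\big[(Q_1-Q_0)(f(p,x)-f(\pi_0,x))\big]}{(e^\varepsilon-1)C_X}.
$$
Taking $Z$ to be the whole space shows that $\int G\,dQ^\circ=0$. So $z'$ is filed with probability exactly $1/2$, independently of its value. Since $\tau/(2(e^\varepsilon-1)C_X)=1/K$, the filed report lies in $Z$ with probability
$$
\int_Z\frac{1+\tau G}2\,dQ^\circ+\frac{Q^\circ(Z)}2
=Q^\circ(Z)+\frac1K\,\mathbb E_{x\sim P_X,\,p\sim\pi}\big[(Q_1-Q_0)(f(p,x)-f(\pi_0,x))\big].\tag{5}
$$
Now average over $s^\circ$ and substitute $dP_X=\chi\,d\mu$. The result is
$$
\mathbb E_{x\sim\mu,\,p\sim\pi}\Big[\frac{Q_1+Q_0}2+\Big(f^{\pi_0}-\frac12\Big)(Q_1-Q_0)\Big]
=\mathbb E_{x\sim\mu,\,p\sim\pi}\big[f^{\pi_0}Q_1+(1-f^{\pi_0})Q_0\big].
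$$
This is the probability that a genuine report from the shadow market lies in $Z$. $\square$

### 4.2 Regret Analysis

By Lemma 1(i), the anchor is played half of the time. It remains to choose anchors whose regret is comparable to that of the simulated policy.

*Proof of Theorem 1.* The left inequalities hold because blind policies are LDP. Also $\mathfrak M_n^{\rm LDP}\ge0$, since $\mathcal F$ contains the zero function. Fix $\pi^\dagger\in\Pi$.

**Part (a).** Let $\mathsf A$ be an $\varepsilon$-LDP policy with worst-case regret $R$. Run it through Algorithm 1, giving it the filed reports. In period $t$, use as anchor the rule $\bar\pi_t$ obtained by averaging $\pi_t$ over the fresh coins of $\mathsf A$. This anchor is determined by the past.

Given a real adversary, we construct a shadow adversary that stores a history of the real interaction. In period $t$, it draws the real adversary's move from the stored history and presents the corresponding shadow market with anchor $\bar\pi_t$. After seeing the coins of $\mathsf A$ and the report, it draws the remaining variables of the real period from their conditional law and stores them. This adversary satisfies (A1), and its revenue functions lie in $\mathcal F$.

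By Lemma 1(ii) and induction on $t$, the stored history has the same law as the real one. Let $\Delta_t(\pi)$ be the value of $\pi^\dagger$ minus the value of $\pi$ in the real market of period $t$. By (4), the regret of $\mathsf A$ against the shadow adversary is $K^{-1}\mathbb E\sum_t\Delta_t(\pi_t)$. By Lemma 1(i), the real regret is
$$
\frac12\,\mathbb E\sum_t\big[\Delta_t(\pi_t)+\Delta_t(\bar\pi_t)\big]=\mathbb E\sum_t\Delta_t(\pi_t)\le KR.
$$
Taking the infimum over $\mathsf A$ proves (a).

**Part (b).** The shadow market must now be stationary, so we hold the anchor fixed within epochs. For each $k$, let $\mathsf A_k$ be an $\varepsilon$-LDP policy for horizon $n_k$, with worst-case regret $R_k\ge0$. In epoch $k$, run $\mathsf A_k$ from scratch through Algorithm 1 with anchor $\pi_0^{(k)}$. The first anchor is arbitrary. For $k\ge1$, the anchor $\pi_0^{(k)}$ is the uniform mixture of the rules requested by $\mathsf A_{k-1}$.

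Put $\Delta(\pi)=V(\pi^\dagger)-V(\pi)$, and let $S_k$ be the sum of $\Delta(\pi_t)$ over the rules requested in epoch $k$. Condition on the history before that epoch. By Lemma 1(ii), $\mathsf A_k$ then behaves exactly as it does in one fixed shadow market. Hence (4) gives $\mathbb ES_k\le KR_k$.

Moreover $\Delta(\pi_0^{(0)})\le1$, and $\Delta(\pi_0^{(k)})=S_{k-1}/n_{k-1}$ for $k\ge1$. By Lemma 1(i), the real regret is
$$
\frac12\sum_k\mathbb E\big[S_k+n_k\Delta(\pi_0^{(k)})\big]
\le\frac12+\frac K2\sum_kR_k+\frac{3K}2\sum_{k\ge1}R_{k-1}
\le\frac12+2K\sum_kR_k.
$$
Taking the infimum over the policies $\mathsf A_k$ proves (b). $\square$

**Remark 2.** The shadow market can be made a pricing problem with binary purchases. Suppose $\underline p>0$. Before applying the recorder, replace the Bernoulli revenue $r$ by the purchase indicator $y=r\cdot\mathrm{Bernoulli}(\underline p/p)$. Writing (3) as $wf+b$, the simulated policy then faces the demand curve $\underline p\,(w\lambda+b/p)$, which is nonincreasing in $p$ whenever $\lambda$ is. Its revenue function is $\underline p f^{\pi_0}$, so the proof goes through with $K/\underline p$ in place of $K$.

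### 4.3 Arbitrary Feature Distributions

Call an $\varepsilon$-LDP policy *unlinked* if it asks each customer for just one of two things: the revenue bit of Definition 3, or a private bit whose law depends only on her features.

**Theorem 2.** Drop Assumption (A1). Then both parts of Theorem 1 hold with unlinked policies in place of blind policies, and with $K=8(e^\varepsilon+1)$.

*Proof of Theorem 2.* Fix any distribution $\mu_0$ on $\mathcal X$, and use it in Step 1 of Algorithm 1. After Step 2, toss a fair coin.

On heads, complete Algorithm 1 with $C_X$ replaced by $2$. On tails, post the rule $\frac12(\pi+\pi_0)$ and define
$$
\bar Q(\cdot\mid x)=\tfrac12\,\mathbb E_{p\sim\pi(\cdot\mid x)}\big[Q(\cdot\mid x,p,0)+Q(\cdot\mid x,p,1)\big],\qquad \bar q=d\bar Q/dQ^\circ.
$$
Ask for a bit with mean $\tau(\bar q(z\mid x_t)-1)/(e^\varepsilon-1)$. By (2) with $s'=s^\circ$, this mean lies in $[-\tau,\tau]$, so the bit is $\varepsilon$-LDP. File $z$ if the bit is $1$, and file $z'$ otherwise.

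The calculation leading to (5) gives the probability of filing a report in $Z$, conditionally on $s^\circ$. On heads it is
$$
Q^\circ(Z)+\frac2K\,\mathbb E_{x\sim P_X,\,p\sim\pi}\big[(Q_1-Q_0)(f(p,x)-f(\pi_0,x))\big].
$$
On tails it is
$$
Q^\circ(Z)+\frac4K\big(\mathbb E_{x\sim P_X}\bar Q(Z\mid x)-Q^\circ(Z)\big).
$$
Average over the coin and over $s^\circ$. The result is the law of a report from the shadow market (3) with $\mu=(1-2/K)\mu_0+(2/K)P_X$. For this $\mu$ we have $\chi\le K/2$, so (3) again lies in $\mathcal F$. Both parts of Lemma 1 therefore hold, and the proof of Theorem 1 applies. $\square$

## 5. The Blind-Parallel-Newton (BPN) Algorithm

The lower curvature bound in (A2) is not level-free. We therefore treat the nonparametric model directly, which also removes the need for (A1).

Partition $[0,1]^d$ into $J=N^d$ equal hypercubes $B_1,\dots,B_J$. Let $m$ be the number of monomials in $d$ variables of degree less than $\beta$. For $x\in B_j$, rescale $B_j$ to the unit cube, and let $\phi(x)\in\mathbb R^m$ list these monomials at the rescaled point, divided by $\sqrt m$. Then $\|\phi(x)\|_2\le1$.

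Define
$$
\Theta=\{\theta\in\mathbb R^m:\ \theta^\top\phi(x)\in[\underline p,\overline p]\text{ for all }x\in B_j\},\qquad \kappa=16/(\overline p-\underline p)^2.
$$
The set $\Theta$ is convex and compact, and it does not depend on $j$ or $N$. Let $D$ be its diameter. We write $\|v\|_M^2=v^\top Mv$.

> **Algorithm 2: Blind-Parallel-Newton**
>
> **Input:** $T$, $\varepsilon$, and parameters $N,\eta,c$. Initialize $\theta_j\in\Theta$ and $M_j=\kappa I$ for every $j$. In each period:
>
> 1. For every $j$, draw $u_j,u_j'$ independently and uniformly from the unit sphere of $\mathbb R^m$.
> 2. Post the rule that offers to $x\in B_j$ the price
> $$\bar v+\phi(x)^\top M_j^{-1/2}(u_j+u_j').$$
> Here $\bar v$ is the point of $[\underline p+2\rho,\overline p-2\rho]$ nearest to $\theta_j^\top\phi(x)$, and $\rho=\|M_j^{-1/2}\phi(x)\|_2$.
> 3. Receive the bit $\xi$ and put $Y=\xi/(2\tau)$.
> 4. For every $j$, compute
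> $$g_j=mYM_j^{1/2}u_j,\qquad H_j=-\tfrac12\eta cm^2Y\,(u_ju_j'^\top+u_j'u_j^\top),\qquad \widetilde M_j=M_j^{1/2}(I+H_j)M_j^{1/2}.$$
> 5. For every $j$, replace $M_j$ by $\widetilde M_j$ with all eigenvalues below $\kappa$ raised to $\kappa$. Then replace $\theta_j$ by the $\|\cdot\|_{M_j}$-projection of $\theta_j+\eta M_j^{-1}g_j$ onto $\Theta$.

Since $M_j\succeq\kappa I$, we have $4\rho\le\overline p-\underline p$, and every offered price is feasible.

The platform does not know which hypercube the customer came from, so it updates all of them with the same bit. The perturbations are independent across hypercubes, and the estimators of every unvisited hypercube therefore have mean zero. The matrix $M_j$ takes the place of the customer count that the platform cannot observe.

### 5.1 Privacy Analysis

BPN receives only the bit of Definition 3. It is therefore $\varepsilon$-blind, and hence $\varepsilon$-LDP, whatever its parameters and whether or not (A2) and (A3) hold.

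### 5.2 Regret Analysis

Let $\Lambda=\ln(e+\varepsilon^2T)$. In this section, $C$ denotes constants that depend only on $d,\beta,C_p,\alpha,L$ and $\overline p-\underline p$.

**Theorem 3.** Suppose (A2) and (A3) hold and $\varepsilon\in(0,1]$. Let each $x_t$ be chosen by an adversary who has seen all earlier periods. Run BPN with
$$
N=\big\lceil(\varepsilon^2T/\Lambda)^{1/(4\beta+2d)}\big\rceil,\qquad \eta=\tau m^{-2}\sqrt{\Lambda/T},\qquad c=\alpha/(2L).
$$
Then
$$
\mathfrak R_T(p^*)\le C\,T\Big(\frac{\Lambda}{\varepsilon^2T}\Big)^{\beta/(2\beta+d)}.
$$

Proposition 1, together with $\ln(1+\varepsilon/2)\ge\varepsilon/3$ for $\varepsilon\le1$, gives the following consequence.

**Corollary 1 (input perturbation).** Suppose the platform stores only $r_t+\mathrm{Lap}(2/\varepsilon)$ and $x_t+\zeta_t$. The noise $\zeta_t$ may be any noise that makes the second quantity $\varepsilon/2$-LDP. Under the assumptions of Theorem 3, this $\varepsilon$-LDP platform can attain the same bound, up to a constant factor.

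By Theorem 4 below, this is near-optimal among all LDP policies. Near-optimal learning is thus possible in the scenario that CMW left open, and it does not require errors-in-variables regression.

For the proof of Theorem 3, fix a hypercube $B_j$ and drop the index $j$. Let $\theta_t,M_t$ be its state at the start of period $t$, and let $g_t,H_t,\widetilde M_t$ be the quantities in Step 4. Put
$$
I_t=\mathbf 1\{x_t\in B_j\},\qquad\phi_t=\phi(x_t),\qquad v_t=\theta_t^\top\phi_t,\qquad\rho_t=\|M_t^{-1/2}\phi_t\|_2,\qquad F_t=f(\cdot,x_t).
$$
Let $\mathbb E_t$ denote expectation given the past and $x_t$. Since $c\le1/2$ and $\Lambda\le2T$, the Frobenius norm of $H_t$ satisfies
$$
\|H_t\|_F\le\frac{\eta cm^2}{2\tau}\le\omega:=\frac14\sqrt{\Lambda/T}\le\frac12.\tag{6}
$$
In particular, $M_{t+1}\succeq\widetilde M_t\succeq M_t/2$.

The first lemma computes the means of the estimators.

**Lemma 2.** There are scalars $a_t,h_t$, determined by the past and $x_t$, such that
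$$
\mathbb E_tg_t=I_ta_t\phi_t,\qquad \mathbb E_t[\widetilde M_t-M_t]=\eta c\,I_th_t\,\phi_t\phi_t^\top.
$$
When $I_t=1$, they satisfy $|a_t-F_t'(v_t)|\le4L\rho_t$ and $\alpha\le h_t\le L$.

*Proof of Lemma 2.* Given $x_t$ and all perturbations, $Y$ has mean $F_t(p_t)-1/2$. If $I_t=0$, this does not depend on the independent centered vectors $u,u'$ of our hypercube. Both expectations then vanish.

If $I_t=1$, then $p_t=\bar v+\tilde\phi^\top(u+u')$, where $\tilde\phi=M_t^{-1/2}\phi_t$. For a continuously differentiable function $\Phi$, the divergence theorem gives $\mathbb E[\Phi(u)u]=m^{-1}\mathbb E\nabla\Phi(\tilde u)$, where $\tilde u$ is uniform in the unit ball (Flaxman et al. 2005). Applying this identity once and then twice yields
$$
\mathbb E_t[Yu]=\frac{\tilde\phi}{m}\,\mathbb E_tF_t'\big(\bar v+\tilde\phi^\top(\tilde u+u')\big),\qquad
\mathbb E_t[Yuu'^\top]=\frac{\tilde\phi\tilde\phi^\top}{m^2}\,\mathbb E_tF_t''\big(\bar v+\tilde\phi^\top(\tilde u+\tilde u')\big).
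$$
Let $a_t$ and $-h_t$ be the two expectations on the right. All their arguments are feasible prices within $4\rho_t$ of $v_t$, so (A2) gives the stated bounds. $\square$

Next we bound the total effect of raising eigenvalues, and the total amount of price experimentation.

**Lemma 3.** We have
$$
U:=\mathbb E\sum_t\operatorname{tr}(M_{t+1}-\widetilde M_t)\le2\kappa m\Lambda,\qquad \mathbb E\sum_tI_t\rho_t^2\le C\Lambda/\eta.
$$

*Proof of Lemma 3.* For $0<a<\kappa$ we have $\kappa-a\le\kappa^2(1/a-1/\kappa)$. Applying this to the eigenvalues that are raised gives
$$
\operatorname{tr}(M_{t+1}-\widetilde M_t)\le\kappa^2\big(\operatorname{tr}\widetilde M_t^{-1}-\operatorname{tr}M_{t+1}^{-1}\big).
$$
By (6), $(I+H_t)^{-1}\preceq I-H_t+2\omega^2I$. By Lemma 2, $\mathbb E_tH_t\succeq0$. Hence
$$
\mathbb E_t\operatorname{tr}\widetilde M_t^{-1}\le\operatorname{tr}M_t^{-1}+2\omega^2m/\kappa.
$$
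Summing over $t$ and telescoping gives $U\le\kappa m(1+2T\omega^2)\le2\kappa m\Lambda$.

For the second bound, use $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$. It gives
$$
\ln\det M_{t+1}-\ln\det M_t\ge\ln\det(I+H_t)\ge\operatorname{tr}H_t-\omega^2.
$$
Lemma 2 gives $\mathbb E_t\operatorname{tr}H_t\ge\eta c\alpha I_t\rho_t^2$. Summing over $t$ and applying Jensen's inequality, we obtain
$$
\eta c\alpha\,\mathbb E\sum_tI_t\rho_t^2\le T\omega^2+m\ln\frac{\mathbb E\operatorname{tr}M_{T+1}}{\kappa m}.
$$
Finally, $\mathbb E\operatorname{tr}M_{T+1}\le\kappa m+\eta cLT+U$ and $\eta T\le\sqrt{\Lambda\varepsilon^2T}$. The right-hand side of the display is therefore at most $C\Lambda$. $\square$

The last lemma compares the iterates with a fixed polynomial.

**Lemma 4.** For $\theta^\dagger\in\Theta$, put $\delta_t=\phi_t^\top(\theta^\dagger-\theta_t)$. Then
$$
\mathbb E\sum_tI_t\Big(a_t\delta_t-\frac\alpha4\delta_t^2\Big)\le C\frac{\sqrt{\Lambda T}}\varepsilon.
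$$

*Proof of Lemma 4.* Let $e_t=\theta^\dagger-\theta_t$. Projection onto $\Theta$ does not increase the distance to $\theta^\dagger$, so
$$
\|e_{t+1}\|^2_{M_{t+1}}\le\|e_t\|^2_{M_{t+1}}-2\eta\,g_t^\top e_t+\eta^2\|g_t\|^2_{M_{t+1}^{-1}}.
$$
Since $M_{t+1}\succeq M_t/2$, the last squared norm is at most $m^2/(2\tau^2)$. Lemma 2 and $M_{t+1}\succeq\widetilde M_t$ give
$$
\mathbb E_t\|e_t\|^2_{M_{t+1}}\le\|e_t\|^2_{M_t}+\eta cL\,I_t\delta_t^2+D^2\,\mathbb E_t\operatorname{tr}(M_{t+1}-\widetilde M_t).
$$
Take expectations, sum over $t$, and divide by $2\eta$. As $cL=\alpha/2$, we get
$$
\mathbb E\sum_tI_t\Big(a_t\delta_t-\frac\alpha4\delta_t^2\Big)\le\frac{D^2(\kappa+U)}{2\eta}+\frac{\eta m^2T}{4\tau^2}.
$$
Lemma 3 and the choice of $\eta$ complete the proof. $\square$

*Proof of Theorem 3.* By (A3), some polynomial of degree less than $\beta$ is within $b_0=C_p(\sqrt d/N)^\beta$ of $p^*$ on $B_j$. Shrink it toward the midpoint of the price interval by the factor $(\overline p-\underline p)/(\overline p-\underline p+2b_0)$. This produces $\theta^\dagger\in\Theta$ with $|\phi^\top\theta^\dagger-p^*|\le b_N:=2b_0$ on $B_j$.

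Suppose $I_t=1$, and put $p_t^\dagger=\phi_t^\top\theta^\dagger$. By (A2),
$$
\big(F_t'(v_t)-F_t'(p_t^\dagger)\big)\delta_t\ge\alpha\delta_t^2,\qquad |F_t'(p_t^\dagger)|\le Lb_N.
$$
Combining these with Lemma 2 gives
$$
a_t\delta_t\ge\alpha\delta_t^2-L(b_N+4\rho_t)|\delta_t|\ge\frac\alpha2\delta_t^2-\frac{L^2}{2\alpha}(b_N+4\rho_t)^2.
$$
Lemmas 3 and 4 now imply
$$
\mathbb E\sum_tI_t\big(\delta_t^2+\rho_t^2\big)\le C\Big(\frac{\sqrt{\Lambda T}}\varepsilon+b_N^2\,\mathbb E\sum_tI_t\Big).
$$
The regret in a period with $I_t=1$ is at most $\frac L2(p_t-p^*(x_t))^2\le\frac L2(4\rho_t+|\delta_t|+b_N)^2$. Summing over the $N^d$ hypercubes yields
$$
\mathfrak R_T(p^*)\le C\Big(N^d\,\frac{\sqrt{\Lambda T}}{\varepsilon}+TN^{-2\beta}\Big).
$$
If $\varepsilon^2T\ge\Lambda$, the choice of $N$ gives the theorem. Otherwise the claim follows from $\mathfrak R_T(p^*)\le T$. $\square$

## 6. Lower Bounds

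The first result of this section shows that no LDP policy substantially improves on BPN. It extends Theorem 3 of CMW from $\beta=1$ to every $\beta>0$.

**Theorem 4.** Let $\beta>0$, $\varepsilon\in(0,1]$ and $\varepsilon^2T\ge1$. Let the features be i.i.d. uniform on $[0,1]^d$, and let $\mathcal P=[1/4,3/4]$. For every $\varepsilon$-LDP policy there is a demand model satisfying (A2) and (A3), with $\alpha=2/3$, $L=2$ and $C_p=1$, such that
$$
\mathfrak R_T(p^*)\ge c_{\beta,d}\,T(\varepsilon^2T)^{-\beta/(2\beta+d)}.
$$
Here $c_{\beta,d}>0$ depends only on $\beta$ and $d$.

The second result shows that features do help when the level of demand reveals the optimal price.

**Proposition 2.** Let $\varepsilon$, $T$ and $\mathcal P$ be as in Theorem 4, and let $x_t$ be i.i.d. uniform on $\{-1,1\}$. Let demand be Bernoulli with mean $\frac12+\theta x-\frac p2$, where only $\theta\in[-1/8,1/8]$ is unknown. Some $\varepsilon$-LDP policy has regret $O(\varepsilon^{-2}\ln(eT))$. Every $\varepsilon$-blind policy has worst-case regret $\Omega(\sqrt T/\varepsilon)$.

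### 6.1 A Two-Point Inequality

Both proofs use the idea, found in Chen and Gallego (2021) and in CMW, that a policy with low regret must stay near an uninformative price.

Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of the platform's coins and reports under two demand models with the same $P_X$. For a set $S\subseteq\mathcal X$ and a function $\zeta$, define
$$
D_\pm=\sum_t\int_S\!\int\Big(p-\frac12\mp\zeta(x)\Big)^2\pi_t(dp\mid x)\,P_X(dx),\qquad \Gamma=T\int_S\zeta^2\,dP_X.
$$
Let $W$ be the same sum as $D_\pm$, with $\zeta$ replaced by $0$. The quantities $D_\pm$ and $W$ are functions of the coins and reports.

**Lemma 5.** If $\Gamma>0$ and $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\mathbb E_+W/(4\Gamma)$, then $\mathbb E_+D_++\mathbb E_-D_-\ge\Gamma/(2e)$.

*Proof of Lemma 5.* We may assume $\mathbb E_+D_+\le\Gamma$. Since $W\le2D_++2\Gamma$, the divergence is then at most $1$. The Bretagnolle–Huber inequality (see Tsybakov 2009, Chapter 2) states that $\mathbb P_+(A)+\mathbb P_-(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}$ for every event $A$. Take $A=\{D_+\ge\Gamma\}$. Because $D_++D_-=2W+2\Gamma$, we have $D_->\Gamma$ on $A^c$. The claim follows. $\square$

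### 6.2 Completing the Proofs

*Proof of Theorem 4.* Let $N=\lceil(\varepsilon^2T)^{1/(4\beta+2d)}\rceil$ and $J=N^d$, and partition the cube as in Section 5. Fix a nonzero smooth function $\psi:\mathbb R^d\to[0,1]$ supported in the open unit cube, and let $\psi_j$ be its rescaling to $B_j$. Put $a=c_0N^{-\beta}$, where $c_0\le1/8$.

For $\nu\in\{-1,1\}^J$, let demand be Bernoulli with mean
$$
\lambda_\nu(p,x)=\frac14-\frac{p-1/2}{2+8\zeta_\nu(x)},\qquad \zeta_\nu=a\sum_j\nu_j\psi_j.
$$
Then $\lambda_\nu\in[0,1/2]$ and $-\partial_p^2f\in[2/3,2]$. The optimal price is $p^*=\frac12+\zeta_\nu$, and offering $p$ loses at least $\frac13(p-p^*)^2$.

With $\ell=\lceil\beta\rceil-1$, the derivatives of $\zeta_\nu$ of order $\ell$ are $(\beta-\ell)$-Hölder with constant $O(c_0)$, uniformly in $N$ and $\nu$. By Taylor's theorem, (A3) holds with $C_p=1$ once $c_0=c_0(\beta,d)$ is small enough.

Consider two models that differ only in $\nu_j$, and take $S=B_j$ and $\zeta=a\psi_j$. Their demand curves agree outside $B_j$, and differ by at most $6a|p-1/2|$ inside it. By the Cauchy–Schwarz inequality, the total variation distance between the two conditional laws of $s_t$ satisfies
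$$
\mathrm{TV}_t^2\le\frac{36a^2}J\int_{B_j}\!\int\Big(p-\frac12\Big)^2\pi_t(dp\mid x)\,dx.
$$

Theorem 1 of Duchi et al. (2018) implies that an $\varepsilon$-LDP channel maps two laws at total variation distance $\mathrm{TV}$ to laws with KL divergence at most $4(e^\varepsilon-1)^2\mathrm{TV}^2$. Since $e^\varepsilon-1\le2\varepsilon$, the chain rule gives
$$
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le576\,\varepsilon^2a^2\,\mathbb E_+W/J.
$$
Here $\Gamma=Ta^2\|\psi\|_2^2/J\le Ta^2/J$, and $2304\,\varepsilon^2a^4T/J^2\le2304\,c_0^4\le1$. Lemma 5 therefore applies.

Summing over $j$ and averaging over $\nu$, the average regret is at least
$$
\frac13\cdot J\cdot\frac{\Gamma}{4e}=\frac{\|\psi\|_2^2}{12e}\,Ta^2.
$$
The theorem follows because $N\le2(\varepsilon^2T)^{1/(4\beta+2d)}$. $\square$

*Proof of Proposition 2.* The optimal price is $p^*(x)=\frac12+\theta x$, and offering $p$ loses $\frac12(p-p^*(x))^2$.

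For the upper bound, note that $x_t(y_t+p_t/2-1/2)$ lies in $[-1,1]$ and has conditional mean $\theta$. Ask for a bit whose mean is $\tau$ times this quantity. After $t$ periods, divide the average bit by $\tau$ and clip it to $[-1/8,1/8]$. The resulting estimate $\hat\theta_t$ has mean squared error at most $1/(\tau^2t)$. Offering $\frac12+\hat\theta_tx$ in period $t+1$ gives total regret at most $1+\ln(eT)/(2\tau^2)$.

For the lower bound, compare the parameters $\pm\theta$, where $\theta=\frac18(\varepsilon^2T)^{-1/4}$. Take $S=\mathcal X$ and $\zeta(x)=\theta x$, so that $\Gamma=T\theta^2$. Since $\mathbb Ex=0$, the expected revenue of any rule differs between the two models by $2\theta\,\mathbb E[x(p-1/2)]$. The two means $m_\pm\in[-1/2,1/2]$ of the revenue bit therefore satisfy
$$
(m_+-m_-)^2\le4\varepsilon^2\theta^2\,\mathbb E(p-1/2)^2.
$$
The KL divergence between the two bits is at most their $\chi^2$ divergence, which is $(m_+-m_-)^2/(1-m_-^2)$. By the chain rule,
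$$
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le8\varepsilon^2\theta^2\,\mathbb E_+W\le\mathbb E_+W/(4\Gamma).
$$
By Lemma 5, one of the two models has regret at least $\Gamma/(8e)=\sqrt T/(512e\,\varepsilon)$. $\square$

## 7. Conclusion

For level-free models with bounded feature density, a locally private platform gains nothing in regret rate from collecting features. The same holds for strongly concave nonparametric pricing, up to a logarithmic factor, at every smoothness and with adversarial features. This explains the gap that CMW found between central and local privacy: their locally private rate is the rate of a seller who never sees any features. It also shows that forbidding the collection of features does not stop a seller from learning personalized prices, as long as prices can be computed on the customer's device.

Three questions remain. The factor $K$ grows like $e^\varepsilon$, so the reduction says little about weak privacy. BPN must be given $\beta$ and the curvature ratio $\alpha/L$, whereas the algorithm of CMW needs no curvature constants. Finally, we have not characterized the classes for which the feature-only bits of Theorem 2 can be dropped.
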